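# Component-Level Discrepancies Have a Floor: Likelihood Fits of Gaussian Mixtures at Edges and Polynomial Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structurally aware model selection accepts a fitted mixture when each component is within Kullback–Leibler divergence $\rho$ of the data assigned to it. For maximum likelihood Gaussian mixtures, the weighted average of these discrepancies tends to zero as the number of components grows, which suggests that every cutoff is eventually met. We show that, at the population level, this fails for two common kinds of data. Suppose a density on a half-line is positive at the endpoint and has finite Fisher information on the half-line. Then every sufficiently accurate fixed point of expectation–maximization, of any order, has a component whose mean is within three standard deviations of the endpoint, and whose discrepancy therefore exceeds $10^{-3}$. In any dimension, we prove a positive floor for maximum likelihood fits when the density has polynomial tails, and also when it jumps at the boundary of a convex support and the fitted covariances have bounded condition number. For the half-normal distribution we show that the floor comes from likelihood fitting: other mixtures, with approximately correct weights, meet any cutoff $\rho$, and the number of components they need is $1/\rho$ up to logarithmic factors.

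## 1. Introduction

When a mixture model is used to discover subpopulations, its components are rarely specified exactly. Likelihood-based criteria then tend to add components without limit as the sample grows (Cai, Campbell and Broderick, 2021). One remedy is to tolerate some divergence between the data and the whole mixture (Miller and Dunson, 2019). Li and Huggins (2024) instead apply the tolerance to each component. They assign observations by the fitted posterior probabilities, compare each component with the observations it receives, and penalize only the part of each discrepancy that exceeds a cutoff $\rho$. They prove consistency when $\rho$ exceeds the discrepancies at the true order and smaller models fit poorly. Li et al. (2026) extend the criterion and this guarantee to other latent variable models.

The right cutoff is seldom known, and both papers suggest choosing it by plotting the loss against $\rho$ for each number of components $K$. Their theory does not describe cutoffs below the discrepancy at the true order. It is natural to expect that such a cutoff costs only finitely many extra components, since Gaussian mixtures approximate very general densities (Ma, Wu and Yang, 2024; Nguyen, 2026). However, approximation theory controls only a weighted average of the component discrepancies, while the loss vanishes only if the largest one is small.

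In this paper, we ask whether adding components eventually makes *every* component look well specified. We show that it need not. The discrepancy of the worst component can have a positive *floor* that no number of components removes.

- On a half-line, for densities with a jump at the endpoint and finite Fisher information, we obtain an explicit floor for all sufficiently accurate stationary points of the likelihood (Theorem 1). The proof rests on an edge law: at the jump, the fitted density converges to $1/e$ times the true density (Proposition 1).
- In any dimension, we obtain a floor for global maximizers of the likelihood (Theorem 2). This holds under polynomial tails with unrestricted covariances, and at an edge of a convex support with covariances of bounded condition number.
- For the half-normal distribution, we determine up to logarithmic factors how many components are needed if the fit is not required to be stationary (Theorem 3).

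Component-level statistics have also been used to decide which cluster to split (Ueda et al., 2000; Hamerly and Elkan, 2003). Gaussian mixtures are known to be biased near boundaries (Sudyanti and Rao, 2018; Scrucca, 2019) and sensitive to outliers (Hennig, 2004). We are not aware of an earlier lower bound on component-level fit that is uniform in $K$, or of an earlier identification of the factor $1/e$.

Our proofs adapt several classical ideas. The edge law is a domain-variation identity in the style of Pohozaev (1965). Our exchange argument combines the directional derivative of Lindsay (1983) with a move similar to those of Ueda et al. (2000). The construction for Theorem 3 uses Brownian motion stopped at a square-root boundary (Breiman, 1967; Robbins, 1970), followed by moment matching (Ghosal and van der Vaart, 2001).

## 2. Setting and Motivation

Throughout, the data distribution $P$ on $\mathbb R^d$ has a finite second moment and a density $p$ with $\int p|\log p|<\infty$. It may itself be a mixture of subpopulations. We fit Gaussian mixtures $G$ with density
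$$
g=\sum_k\pi_kf_k,\qquad \pi_k>0,
$$
where $f_k$ is the density of $F_k=\mathcal N(m_k,\Sigma_k)$. The covariances lie in a relatively closed set $\mathcal C$ of positive definite matrices that contains the identity and is closed under positive scaling. The full, diagonal and spherical models are examples. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail function.

An observation $x$ is assigned to component $k$ with probability $q_k(x)=\pi_kf_k(x)/g(x)$. The limiting size and distribution of the $k$th cluster are
$$
\tilde\pi_k=\int q_k\,dP,\qquad \tilde P_k(dx)=q_k(x)P(dx)/\tilde\pi_k .
$$
Define the global, component-level and worst-component discrepancies
$$
D(G)=\mathrm{KL}(P\mid G),\qquad D_k=\mathrm{KL}(\tilde P_k\mid F_k),\qquad \bar D(G)=\max_kD_k .
$$
The population version of the structurally aware loss, per observation, is
$$
\mathcal R(G,\rho)=\sum_k\tilde\pi_k\max(0,D_k-\rho).
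$$
It vanishes exactly when $\rho\ge\bar D(G)$.

Let $z_k(x)=\Sigma_k^{-1/2}(x-m_k)$. We call $G$ *stationary* if, for every $k$,
$$
\tilde\pi_k=\pi_k,\qquad \int x\,d\tilde P_k=m_k,\qquad \int|z_k|^2\,d\tilde P_k=d. \tag{1}
$$
Every fixed point of population expectation–maximization is stationary. A *maximum likelihood fit of order $K$*, denoted $G_K$, minimizes $D$ among mixtures with at most $K$ components. Such fits exist, are stationary, and satisfy $D(G_K)\to0$ (Lemma 1).

Put $r=p/g$ and $\Psi(t)=t\log t-t+1\ge0$. For a stationary mixture, $d\tilde P_k/dF_k=r$, and hence
$$
D_k=\int\Psi(r)f_k\ \ge\ F_k(p=0),\qquad \sum_k\pi_kD_k=D(G). \tag{2}
$$
Thus the average discrepancy of $G_K$ tends to zero. Our question is whether $\bar D(G_K)$ does.

A simple example shows why it might not. Let $p(x)=e^{-x}$ on $[0,\infty)$. Summing the mean conditions in (1) with coefficients $\pi_k/\Sigma_k$ gives $\int_0^\infty e^{-x}(\log g)'\,dx=0$. Integrating by parts gives $\log g(0)=\int p\log g$, that is,
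$$
g(0)=e^{-1-D(G)}
$$
for every stationary mixture of every order. Although $p(0)=1$, the fitted density at the edge never exceeds $1/e$. As the fit improves, this defect is confined to a shorter interval, but it does not disappear.

## 3. Component-Level Floors

### 3.1 The Fitted Density at an Edge

Our first assumption describes data that accumulate against a hard boundary.

**Assumption 1 (edge).** There are a closed convex set $\Omega$ with nonempty interior and an open ball $U$ meeting $\partial\Omega$ such that:

(a) $p=0$ outside $\Omega$;

(b) $p$ is Lipschitz and bounded away from zero on $U\cap\Omega$.

Assumption 1(b) is local, so it suffices that one subpopulation reach the boundary with positive density. Examples include measurements truncated at zero and uniform distributions on convex bodies.

**Proposition 1 (edge law).** *Suppose Assumption 1 holds. Fix $\kappa\ge1$ and a smooth vector field $v$ with compact support in $U$. There is a constant $C$ such that every stationary mixture with $D(G)\le1$, whose covariances have condition number at most $\kappa^2$, satisfies*
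$$
\left|\int_{\partial\Omega}\Big(\log\frac pg-1\Big)\,p\;v\cdot n\,dS\right|\le C\sqrt{D(G)},
$$
*where $n$ is the outer normal. In particular, if $d=1$ and $y\in U\cap\partial\Omega$, then $g(y)/p(y)\to1/e$ as $D(G)\to0$.*

For comparison, smoothing with a symmetric kernel gives the factor $1/2$ at a jump.

### 3.2 Stationary Mixtures on a Half-Line

In one dimension we write $\sigma_k^2=\Sigma_k$.

**Theorem 1.** *Suppose $p$ vanishes on $(-\infty,0)$ and is locally Lipschitz on $[0,\infty)$, with $p(0)>0$ and $\int_0^\infty p'^2/p<\infty$. There is an $\epsilon=\epsilon(P)>0$ such that every stationary mixture with $D(G)\le\epsilon$, whatever its number of components, has a component with*
$$
m_k<3\sigma_k,\qquad\text{and hence}\qquad D_k>\bar\Phi(3)>10^{-3}.
$$
*Consequently, every stationary mixture satisfies $\bar D(G)\ge\min\{\epsilon,\bar\Phi(3)\}$.*

The theorem covers local maxima and saddle points as well as global maxima. Since it bounds the mass that a component places outside the support, it also gives a floor when the discrepancy is total variation. It applies to the half-normal distribution, which is the infinite-skewness limit of the skew-normal components studied by Li and Huggins (2024).

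To prove Theorem 1, we use the fact that the likelihood is stationary when all variances increase by the same amount. This forces $g$ to rise slowly from the value $p(0)/e$, relative to its slope at the edge. The weight conditions then keep the component means away from the edge. Finally, components that are both this far away and three standard deviations deep cannot produce that slope.

The same constant holds in every dimension for truncated normal data.

**Corollary 1.** *Let $P$ be a nondegenerate normal distribution on $\mathbb R^d$ conditioned on a half-space, and let the covariances be unrestricted. Then $\bar D(G_K)>\bar\Phi(3)$ for all sufficiently large $K$.*

### 3.3 Maximum Likelihood Fits in Any Dimension

Our second assumption describes heavy tails.

**Assumption 2 (polynomial tails).** There are $\nu>2$ and $c_1,c_2>0$ such that, for all sufficiently large $|x|$,
$$
c_1|x|^{-d-\nu}\le p(x)\le c_2|x|^{-d-\nu}.
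$$

Assumption 2 holds for finite mixtures of multivariate $t$ distributions with more than two degrees of freedom. It also holds for a Gaussian mixture contaminated by any positive amount of such a distribution.

**Theorem 2.** *Suppose that either*

*(a) Assumption 1 holds and the condition numbers in $\mathcal C$ are bounded; or*

*(b) Assumption 2 holds, with no further restriction on $\mathcal C$.*

*Then there is a $c>0$, depending only on $P$ and $\mathcal C$, such that $\bar D(G_K)\ge c$ for every $K$ and every maximum likelihood fit $G_K$.*

Both proofs locate a region where $g$ falls short of $p$. If all discrepancies were small, the nearby components would have to be narrow, and therefore light. Moving one of them into that region would increase the likelihood.

### 3.4 The Cost of Removing the Floor

We next ask whether the floor is a limitation of Gaussian mixtures or of the way they are fitted. Without stationarity, the weight $\pi_k$ may be unrelated to the cluster size $\tilde\pi_k$. We therefore use a discrepancy that also checks the weights:
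$$
D_k^+=\int\Psi(r)f_k=a_kD_k+\Psi(a_k),\qquad a_k=\tilde\pi_k/\pi_k .
$$
For stationary mixtures, $D_k^+=D_k$. In general, $D_k^+\le\rho$ implies $a_k=1+O(\sqrt\rho)$ and $D_k\le\{1+O(\sqrt\rho)\}\rho$ as $\rho\to0$. Let $K_*(\rho)$ be the least number of components of any Gaussian mixture with $\max_kD_k^+\le\rho$.

**Theorem 3.** *Let $P$ be the half-normal distribution. There are constants $c,C>0$ such that:*

*(a) $D(G_K)\le Ce^{-c\sqrt K}$ for every $K$;*

*(b) for all sufficiently small $\rho$,*
$$
\frac{c}{\rho\sqrt{\log(1/\rho)}}\le K_*(\rho)\le\frac{C\log^3(1/\rho)}{\rho}.
$$

Part (a) is included for comparison. Root-exponential rates are familiar in approximation theory (Newman, 1964; for sums of Gaussians, see arXiv:2612.31705).

Theorems 1 and 3 separate three requirements for the same distribution. A global discrepancy below $\rho$ needs $O(\log^2(1/\rho))$ components. Making every $D_k^+$ at most $\rho$ needs $\rho^{-1+o(1)}$ components. For small $\rho$, doing so at a stationary point of the likelihood is impossible.

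## 4. Practical Considerations

### 4.1 Cutoffs Below the Floor

Let $\hat K$ minimize the sample structurally aware loss plus a fixed penalty $\lambda K$ over $K\le K_{\max}$. The next result assumes that the fitting algorithm and the divergence estimator are consistent.

**Corollary 2.** *Suppose the hypotheses of Theorem 2 hold and $0\le\rho<\inf_K\bar D(G_K)$. Suppose also that, for each $K$, the sample loss divided by the sample size $N$ converges in probability to $\mathcal R(G_K,\rho)$. Then for every $K_1$ there is a $K_2$ such that, for each fixed $K_{\max}\ge K_2$,*
$$
\Pr(\hat K>K_1)\to1\qquad\text{as }N\to\infty.
$$

Below the floor, then, the criterion behaves like the likelihood criteria it was designed to replace: the selected order grows with the largest order tried. This does not conflict with the existing consistency theorems, which use a cutoff above the floor.

### 4.2 Restoring a Finite Answer

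By (2), the components with $D_k>\rho$ have total weight at most $D(G)/\rho$. Hence, for any $\rho,\alpha>0$, some maximum likelihood fit meets the cutoff on clusters containing all but a fraction $\alpha$ of the population. Exempting a small fraction of the data therefore removes the floor. More generally, a small cluster that keeps failing as $K$ grows need not indicate an undiscovered subpopulation, since an edge or a heavy tail forces some cluster to fail.

### 4.3 Limitations

Our floors concern population fits, and the constant in Theorem 2 is not explicit. We do not know whether Theorem 2(a) holds for unrestricted covariances beyond Corollary 1, or whether Theorem 2 extends to all stationary mixtures. Smooth, light-tailed densities, including skew-normal densities with finite skewness, are not covered.

## Appendix A. Technical Lemmas

For an unnormalized mixture $g$, define
$$
L(g)=\int\{p\log(p/g)-p+g\}.
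$$
The integrand is nonnegative. Also, $L(g)$ is at least the divergence of $P$ from the normalization of $g$, with equality when $\int g=1$. Hence $G_K$ minimizes $L$ among unnormalized mixtures with at most $K$ terms.

If the term $\pi_kf_k$ is replaced by $af$, giving $\hat g$, then concavity of the logarithm yields $\log(\hat g/g)\ge q_k\log\{af/(\pi_kf_k)\}$. Therefore
$$
L(\hat g)-L(g)\le\tilde\pi_k\int\log\frac{\pi_kf_k}{af}\,d\tilde P_k+a-\pi_k. \tag{3}
$$

**Lemma 1.** *Maximum likelihood fits of every order exist and are stationary, and $D(G_K)\to0$.*

*Proof.* Take a minimizing sequence. Along a subsequence, each term $\pi_kf_k$ either converges to a multiple of a Gaussian density in the model or tends to zero in measure on bounded sets. The second case occurs when its weight vanishes or its parameters leave every compact set. Pass to an almost everywhere convergent subsequence and apply Fatou's lemma to $L$. This gives a minimizer.

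At a minimizer, the right side of (3) is nonnegative, and it vanishes at $(a,f)=(\pi_k,f_k)$. Differentiating in $a$, in the mean of $f$, and in a scalar multiplier of its covariance gives (1).

Finite mixtures of spherical Gaussians are dense in $L^1$ among densities, so we may choose such mixtures $g_n\to p$ almost everywhere. Let $f$ be the standard Gaussian density and let $0<\eta<1$. The functions $p\log[p/\{(1-\eta)g_n+\eta f\}]$ are bounded above by the integrable function $p|\log(p/\eta f)|$. By the reverse Fatou lemma, the upper limit of their integrals is at most $-\log(1-\eta)$. Letting $\eta\to0$ proves the last claim. ∎

Let $s_k^2$ denote the largest eigenvalue of $\Sigma_k$.

**Lemma 2 (exchange).** *Let $G$ be a maximum likelihood fit, let $h$ be the density of $\mathcal N(x_*,\tau^2I)$, and let $w\ge\pi_k$. Then*
$$
w\left\{\int\frac{ph}{g+2wh}-1\right\}\le\pi_k\left\{\log\frac{\tau^d}{\sqrt{\det\Sigma_k}}+\frac{|m_k-x_*|^2+ds_k^2}{2\tau^2}\right\}. \tag{4}
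$$

*Proof.* Put $g_1=g-\pi_kf_k+\pi_kh$ and $g_2=g_1+wh$. By (3), $L(g_1)-L(g)\le\pi_k\int\log(f_k/h)\,d\tilde P_k$. By (1) and the bound $|x-m_k|\le s_k|z_k|$, this is at most the right side of (4).

Since $\log(1+t)\ge t/(1+t)$ and $g_2\le g+2wh$,
$$
L(g_1)-L(g_2)=\int p\log\Big(1+\frac{wh}{g_1}\Big)-w\ge w\left\{\int\frac{ph}{g+2wh}-1\right\}.
$$
The mixture $g_2$ has no more components than $g$, so $L(g_2)\ge L(g)$. Combining the three inequalities gives (4). ∎

## Appendix B. Proofs

### B.1 Notation

Positive constants $c$ and $C$ may change from line to line, but never depend on the fitted mixture. We write $|B|$ for volume, $B(x,t)$ for a Euclidean ball, and $Z$ for a standard normal vector. In proofs by contradiction we suppress the sequence index, and $o(1)$ terms are uniform over components.

We repeatedly use Pinsker's inequality $d_{\rm TV}\le(\mathrm{KL}/2)^{1/2}$. For a stationary mixture, $P=\sum_k\pi_k\tilde P_k$, so for any Borel set $B$ and $a>0$,
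$$
\sum_{k:\,\tilde P_k(B)\ge a}\pi_k\le P(B)/a. \tag{5}
$$

### B.2 Proof of Proposition 1

We evaluate $T_v=\int r\,\operatorname{div}(vg)$ in two ways.

First, substitute $\log g=\log p-\log r$ on $U\cap\Omega$ and apply the divergence theorem:
$$
\begin{aligned}
T_v&=\int_\Omega\{\operatorname{div}(pv)-pv\cdot\nabla\log r\}\\
&=\int_{\partial\Omega}(1-\log r)\,p\,v\cdot n\,dS+\int_\Omega\operatorname{div}(pv)\log r .
\end{aligned}
$$
Assumption 1(b) gives $|\operatorname{div}(pv)|\le Cp$. Moreover,
$$
\int p|\log r|\le D+2\int(g-p)_+\le D+\sqrt{2D}.
$$
The last integral in the expression for $T_v$ is therefore $O(\sqrt D)$.

Second, the mean condition in (1) gives $\int r\nabla f_k=0$. Since the divergence of a rapidly decaying field integrates to zero,
$$
T_v=\sum_k\pi_k\int(r-1)\operatorname{div}\big[\{v-v(m_k)\}f_k\big].
$$
The divergence here is at most $C\omega_kf_k$ in absolute value, where $\omega_k=d+\kappa|z_k|^2$. By (1), $\int(r-1)\omega_kf_k=0$. Using Cauchy–Schwarz and the bound $\Psi(t)\ge(1-t)^2/2$ for $t\le1$, we obtain
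$$
\int|r-1|\,\omega_kf_k=2\int(1-r)_+\,\omega_kf_k\le C\sqrt{D_k}.
$$
Hence $|T_v|\le C\sum_k\pi_k\sqrt{D_k}\le C\sqrt D$ by (2), which proves the bound. For $d=1$, take $v$ supported near $y$ with $v(y)=1$. ∎

### B.3 Proof of Theorem 1

Rescale so that $p(0)=1$. Suppose there is a sequence of stationary mixtures with $D\to0$ and $A_k:=m_k/\sigma_k\ge3$ for all $k$. Proposition 1 gives $g(0)\to1/e$. Put
$$
u=\log g,\qquad b=u'(0),\qquad \mathcal E=\int_0^\infty p\,u'^2,\qquad \mathcal I=\int_0^\infty p'^2/p .
$$
For each mixture, $u'$ grows at most linearly and $u''$ at most quadratically, so the integrals below converge.

**Step 1: the fitted density rises slowly.** By (1),
$$
\int p\,(u''+u'^2)=\int rg''=\sum_k\frac{\pi_k}{\sigma_k^2}\int(z_k^2-1)\,d\tilde P_k=0.
$$
Integrate by parts on $[0,\infty)$. The term at infinity vanishes along a sequence because $pu'$ is integrable. We get
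$$
\mathcal E=b+\int_0^\infty p'u'\le b+\sqrt{\mathcal I\mathcal E}. \tag{6}
$$
For small $x>0$, Cauchy–Schwarz gives
$$
|u(x)-u(0)|\le\Big(x\,\mathcal E\big/\min_{[0,x]}p\Big)^{1/2}. \tag{7}
$$
If $\mathcal E$ were bounded along a subsequence, (7) would give a fixed interval on which $g\le1/2$ and $p\ge3/4$. This contradicts $D\to0$, so $\mathcal E\to\infty$.

Now (6) gives $\mathcal E\le\{1+o(1)\}b$ and $b\to\infty$. By (7), uniformly for $0\le x\le2/b$,
$$
r(x)\ge\{1-o(1)\}\exp\big(1-\sqrt{bx}\big). \tag{8}
$$

**Step 2: the means stay away from the edge.** Let $\theta=0.99/b$ and suppose that $m_k<\theta$. The interval $[0,2m_k]$ is symmetric about $m_k$ and has $F_k$-probability at least $1-2\bar\Phi(3)>0.9973$. The right side of (8) is convex in $x$. Jensen's inequality on this interval gives
$$
1=\int rf_k\ge\{1-o(1)\}\,(0.9973)\exp\big(1-\sqrt{0.99}\big)\ge1.002-o(1),
$$
which is impossible. Eventually, therefore, $m_k\ge\theta$ for all $k$.

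**Step 3: the components cannot produce the slope.** The function $a^3\varphi(a)$ decreases for $a\ge\sqrt3$, so
$$
b\,g(0)=g'(0)=\sum_k\frac{\pi_kA_k^3\varphi(A_k)}{m_k^2}\le27\varphi(3)\sum_k\frac{\pi_k}{m_k^2}. \tag{9}
$$
Define $\chi(x)=x^{-2}$ for $x\ge\theta$ and $\chi(x)=\theta^{-2}(3-2x/\theta)$ for $0\le x<\theta$. This function is convex, and $\int_0^\infty\chi=3/\theta$. Since $m_k$ is the mean of $\tilde P_k$, Jensen's inequality gives
$$
\sum_k\frac{\pi_k}{m_k^2}=\sum_k\pi_k\chi(m_k)\le\int\chi\,dP=\{1+o(1)\}\frac3\theta .
$$
The last equality holds because $\theta\to0$ and $p$ is right-continuous at zero.

Substituting in (9) and dividing by $b$ yields
$$
e^{-1}\le\frac{81\varphi(3)}{0.99}<0.363.
$$
This is false, because $e^{-1}>0.367$. Hence $\epsilon$ exists as claimed.

Finally, $m_k<3\sigma_k$ implies $D_k\ge F_k(x<0)>\bar\Phi(3)$ by (2). If instead $D(G)>\epsilon$, then (2) gives $\bar D(G)>\epsilon$. ∎

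### B.4 Proof of Corollary 1

After an affine change of variables, $P=P_1\otimes\mathcal N(0,I_{d-1})$, where $P_1$ is a normal distribution conditioned on $[0,\infty)$. If $G^{(1)}$ is the first marginal of $G$, then
$$
\mathrm{KL}(P\mid G)\ge\mathrm{KL}(P_1\mid G^{(1)}),
$$
with equality when $G=G^{(1)}\otimes\mathcal N(0,I_{d-1})$. So the first marginal of $G_K$ is a maximum likelihood fit of order $K$ for $P_1$. For large $K$, Lemma 1 and Theorem 1 give a component with $F_k(x_1<0)>\bar\Phi(3)$. Now apply (2). ∎

### B.5 Proof of Theorem 2

Suppose there is a sequence of maximum likelihood fits with $\bar D\to0$. Then $D\to0$ by (2).

**Proof of part (a).** Let $\kappa^2$ bound the condition numbers.

*Step 1: an underfitted region.* Apply Proposition 1 with $v(x)=\zeta(x)(x-x_0)$. Here $x_0$ is interior to $\Omega$, and $\zeta\ge0$ is a fixed smooth cutoff supported in $U$ and positive somewhere on $\partial\Omega$. Then $v\cdot n\ge0$, with positive integral. So eventually there is a point $y\in\partial\Omega\cap\operatorname{supp}\zeta$ with $\log r(y)\ge0.9$, and thus
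$$
g(y)<0.41\,p(y). \tag{10}
$$

Let $B_t=\Omega\cap B(y,t)$. By convexity, $|B_t|\ge ct^d$ for small $t$, uniformly in $y$. The ratio $G(B_t)/P(B_t)$ is continuous in $t$, and its limit as $t\to0$ is below $1/2$. For each fixed small $t$, it tends to one along the sequence. We can therefore choose $\ell\to0$ such that $B=B_\ell$ satisfies
$$
G(B)=P(B)/2. \tag{11}
$$
On $B$ we have $p=\{1+o(1)\}p(y)$.

*Step 2: all components are deep.* Put $\Delta_k=|m_k-y|$. Using a supporting hyperplane at $y$ and (2),
$$
\bar\Phi(\kappa\Delta_k/s_k)\le F_k(\Omega^c)\le\bar D\to0.
$$
Hence $s_k=o(\Delta_k)$. Markov's inequality and (1) show that $\tilde P_k$ gives probability at least $1/2$ to $B(m_k,\sqrt{2d}\,s_k)$. Since $p$ is bounded near $y$, (5) gives
$$
\sum_{k:\,\Delta_k\le t}\pi_k\le2P\{B(y,2t)\}\le Ct^d\quad(t>0),\qquad \pi_k\le Cs_k^d\quad\text{if }\Delta_k\le2\ell. \tag{12}
$$

*Step 3: no mean is near $y$.* Define $\xi=1_B\,p/(g+p/10)$, so that $0\le\xi\le10$. Jensen's inequality and (11) give $\int\xi p\ge\frac53P(B)$. Hence $\int\xi\ge1.6|B|$ eventually.

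Let $\tau=\eta\ell$, and let $h_x$ be the density of $\mathcal N(x,\tau^2I)$. Convexity of $B$ gives $|B\setminus(B-a)|\le C|a|\ell^{d-1}$ for every vector $a$. For a sufficiently small fixed $\eta>0$, it follows that
$$
\int_B\Big(\int\xi h_x\Big)dx\ge1.6|B|-10\,E|B\setminus(B-\tau Z)|\ge1.6|B|-C\eta\ell^d\ge1.5|B| .
$$
Choose $x_*\in B$ with $\int\xi h_{x_*}\ge1.5$, and put $w=p(y)\tau^d/40$. Then $2wh_{x_*}\le p/10$ on $B$. The left side of (4) is therefore at least $w/2\ge c\ell^d$.

Suppose some component has $\Delta_k\le2\ell$. Then $s_k=o(\ell)$, and (12) gives $\pi_k\le w$ eventually. The right side of (4) is at most
$$
Cs_k^d\{d\log(\kappa\tau/s_k)+C\}=o(\ell^d).
$$
This contradicts Lemma 2. Eventually, therefore, $\Delta_k>2\ell$ for all $k$.

*Step 4: the fit is flat near $y$.* For $x\in B(y,\ell)$ we now have $|z_k(x)|\ge\Delta_k/(2s_k)\to\infty$. Consequently,
$$
|\nabla f_k(x)|\le Cs_k^{-d-1}|z_k|e^{-|z_k|^2/2}\le C\Delta_k^{-d-1}|z_k|^{d+2}e^{-|z_k|^2/2}=o(1)\,\Delta_k^{-d-1}.
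$$
Group the components by $2^j\ell<\Delta_k\le2^{j+1}\ell$ and use (12). On $B(y,\ell)$ this gives
$$
|\nabla g|\le o(1)\sum_{j\ge1}(2^j\ell)^{-1}=o(1/\ell).
$$
Thus $g=g(y)+o(1)$ on $B$. By (10), $G(B)/P(B)\le0.41+o(1)$, which contradicts (11).

**Proof of part (b).** Let $R=\max_k(|m_k|+s_k)$. Then $R\to\infty$, since otherwise a subsequence of the fits would have uniformly Gaussian tails and could not converge to $P$ in total variation. We may assume that $d_{\rm TV}(\tilde P_k,F_k)\le1/10$ for all $k$.

*Step 1: an underfitted region.* Projecting on a leading eigenvector of $\Sigma_k$ gives
$$
F_k(|x|>s_k/2)\ge2\bar\Phi(1/2)>0.6.
$$
By (5), the components with $s_k\ge s$ have total weight at most $2P(|x|>s/2)\le Cs^{-\nu}$.

For $M\ge2$, put $\tau=MR$ and group the components by $2^{-j-1}R<s_k\le2^{-j}R$. Then
$$
G(|x|>\tau)\le C\sum_{j\ge0}2^{j\nu}R^{-\nu}\Pr\{|Z|>(M-1)2^j\}=:\eta^2\tau^{-\nu}.
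$$
Here $\eta=\eta(M)$ does not depend on the fit, and $\eta\to0$ as $M\to\infty$.

Let $\mathcal A=\{\tau<|x|<2\tau\}$, and let $\mathcal A'$ be its subset on which $g\le\eta\tau^{-d-\nu}$. Markov's inequality gives $|\mathcal A\setminus\mathcal A'|\le\eta\tau^d$. Take $w=\eta\tau^{-\nu}$, and let $h$ be the density of $\mathcal N(0,\tau^2I)$. On $\mathcal A'$,
$$
p\ge c\tau^{-d-\nu},\qquad h\ge c\tau^{-d},\qquad g+2wh\le3\eta\tau^{-d-\nu}.
$$
We can therefore fix $M$ so large that, eventually,
$$
|\mathcal A'|\ge|\mathcal A|/2,\qquad r\ge2\text{ on }\mathcal A',\qquad\int\frac{ph}{g+2wh}\ge2. \tag{13}
$$

*Step 2: the outermost component is thin.* Let $k$ attain the maximum defining $R$, and put $\delta=\sqrt{\det\Sigma_k}/R^d\le1$. Suppose $\delta$ were bounded below along a subsequence. All standard deviations of $F_k$ would then be comparable to $R$, so $f_k\ge cR^{-d}$ on $\mathcal A$. By (2) and (13), this would give $D_k\ge\Psi(2)F_k(\mathcal A')\ge c$, a contradiction. Hence $\delta\to0$.

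*Step 3: exchange.* Either $|m_k|\ge R/2$ or $s_k\ge R/2$, and in both cases $F_k(|x|\ge R/4)\ge1/2$. Also, $\tilde P_k(|z_k|^2>10d)\le1/10$ by (1). So the set
$$
V=\{|x|\ge R/4,\ |z_k|^2\le10d\}
$$
satisfies $\tilde P_k(V)\ge0.3$. By (5) and Assumption 2,
$$
\pi_k\le P(V)/0.3\le CR^{-d-\nu}\sqrt{\det\Sigma_k}=C\delta R^{-\nu}.
$$
In particular, $\pi_k\le w$ eventually. Lemma 2 and (13) now give
$$
\eta M^{-\nu}R^{-\nu}=w\le C\delta\{\log(1/\delta)+C\}R^{-\nu},
$$
which is impossible as $\delta\to0$. ∎

### B.6 Proof of Theorem 3

Here $p=2\varphi\,1_{[0,\infty)}$.

**Lower bound in part (b).** Suppose $G$ has $K$ components and $\max_kD_k^+\le\rho$. Then $D=\sum_k\pi_kD_k^+\le\rho$. Let
$$
x_1=\inf\{x\ge0:g(x)\ge p(x)/2\}.
$$
For small $\rho$, Pinsker's inequality gives $x_1\le1$, so $g(x_1)\ge\varphi(1)$.

To the left of $x_1$, either $r=0$ or $r\ge2$, so $\Psi(r)>1/3$ there. Hence $F_k(x<x_1)\le3\rho$. This means that $(m_k-x_1)/\sigma_k\ge A$, where $\bar\Phi(A)=3\rho$.

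For small $\rho$, the interval $|x-m_k|\le\sigma_k$ contains a point with $r\ge1/2$, because otherwise $D_k^+\ge\Psi(1/2)/2$. At that point $\pi_k\varphi(1)/\sigma_k\le g\le2p\le2$. Therefore
$$
\varphi(1)\le g(x_1)\le\sum_k\frac{\pi_k}{\sigma_k}\varphi(A)\le CK\rho\sqrt{\log(1/\rho)}.
$$

**A continuous mixture.** For the upper bounds, let $A\to\infty$ and put $\delta=\bar\Phi(A)$. Note that $e^{-A^2}=o(\delta)$.

Let $X\sim\mathcal N(0,1)$ and $Y_t=tX+W_t$, where $W$ is an independent Brownian motion. Given $Y$ up to time $t$, the law of $X$ is $\mathcal N\{Y_t/(1+t),1/(1+t)\}$. Define
$$
\tau=\inf\{t:Y_t\ge A\sqrt{1+t}\},\qquad \beta(x)=\Pr(\tau\le T\mid X=x),
$$
for a horizon $T$ to be chosen. The function $\beta$ is nondecreasing.

At time $\tau$, the conditional density of $X$ is $f_\lambda(x)=\lambda\varphi(\lambda x-A)$, with $\lambda=\sqrt{1+\tau}$. Optional stopping therefore gives
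$$
g_0(x):=\int f_\lambda(x)\,\mu(d\lambda)=2\varphi(x)\beta(x), \tag{14}
$$
where $\mu$ is twice the law of $\sqrt{1+\tau}$ restricted to $\{\tau\le T\}$. The identity holds everywhere because $g_0$ is continuous and $\beta$ is monotone.

Each $f_\lambda$ with $\lambda\ge1$ has mass $\delta$ on $(-\infty,0)$ and mass at most $\delta$ on $(2A/\lambda,\infty)$. Integrating (14) over $[0,\infty)$ shows that the total mass $\|\mu\|$ satisfies
$$
\beta(0)\le(1-\delta)\|\mu\|\le1 .
$$

**Discretization.** Cover $[1,\sqrt{1+T}]$ by $n_B\le C\log(2+T)$ disjoint blocks $[\lambda_0,7\lambda_0/6)$. Our choices of $T$ will satisfy $n_B\le e^{A^2}$. Every component in a block has mass at least $1/2$ on $[0,2A/\lambda_0]$, and $g_0\le1$. So the block has $\mu$-mass at most $4A/\lambda_0$.

On the complex disc $|\lambda-\lambda_0|\le\lambda_0/3$ we have $|\operatorname{Im}\lambda|\le\operatorname{Re}\lambda/2$. Writing $t=x\operatorname{Re}\lambda$, for every real $x$,
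$$
|f_\lambda(x)|\le\lambda_0\exp\big[\tfrac12\{t^2/4-(t-A)^2\}\big]\le\lambda_0e^{A^2/6}.
$$
By Cauchy's estimates, the Taylor polynomial in $\lambda$ of degree $n$ about $\lambda_0$ has error at most $2^{-n}\lambda_0e^{A^2/6}$ on the block.

Take $n=\lceil11A^2\rceil$. By Carathéodory's theorem, we can replace $\mu$ on each block by at most $n+2$ atoms with the same moments of orders $0,\dots,n$. The resulting mixture $g_1$ has the same total mass as $g_0$, and for large $A$,
$$
\|g_1-g_0\|_\infty\le8An_Be^{A^2/6}2^{-n}\le e^{-6A^2}.
$$
On $[0,3A]$ this error is $o(\delta)p$.

To control the tail, add one Gaussian term:
$$
g_2=g_1+2e^{-5A^2/2}f_{\lambda=1}=g_1+2\varphi(x)e^{A(x-3A)}.
$$
The added term is $o(\delta)p$ on $[0,2A]$ and at least $p$ on $[3A,\infty)$. Hence $g_2$ has $O(A^2n_B)$ components, has total mass $\|\mu\|+o(\delta)$, and satisfies
$$
g_2/p=\beta+o(\delta)\ \text{ on }[0,2A],\qquad g_2/p\ge\beta-o(\delta)\ \text{ on }[0,\infty). \tag{15}
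$$
Let $G$ be its normalization.

**Proof of part (a).** Take $T=\delta^{-4}$. Considering only the terminal time gives
$$
\beta(x)\ge\bar\Phi\big(A\sqrt{1+1/T}-x\sqrt T\big).
$$
This is at least $\delta/2$ for $x\ge0$, and at least $1-\delta$ for $x\ge\delta$. By (15), $D(G)\le C\delta\log(1/\delta)$. The number of components is $O(\log^2(1/\delta))$, which proves part (a).

**Upper bound in part (b).** Put $t_j=A^{4j}$ and $T=t_J$. The events
$$
E_j=\{W_{t_j}-W_{t_{j-1}}\ge(A+3/A)\sqrt{t_j}\},\qquad j=1,\dots,J,
$$
are independent, and each has probability at least $\bar\Phi(A+4/A)\ge c\delta$. With $J=\lceil C\delta^{-1}\log(1/\delta)\rceil$, at least one of them occurs with probability at least $1-\delta$.

Also, $W_{t_j}\ge-2A\sqrt{t_j}$ for all $0\le j<J$, except with probability at most $J\bar\Phi(2A)\le\delta$. When these bounds hold and $E_j$ occurs,
$$
W_{t_j}\ge(A+1/A)\sqrt{t_j}\ge A\sqrt{1+t_j}.
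$$
Thus $\beta(0)\ge1-2\delta$, and $\|\mu\|=1+O(\delta)$.

By (15), $r=1+O(\delta)$ on $[0,2A]$ and $0\le r\le2$ elsewhere. Since $\Psi\le1$ on $[0,2]$, and each component has mass at most $2\delta$ outside $[0,2A]$,
$$
D_k^+\le2\delta+O(\delta^2)\le3\delta\qquad\text{for every }k.
$$
Here $n_B=O(J\log A)$, so the number of components is $O(JA^2\log A)=O\{\delta^{-1}\log^3(1/\delta)\}$. Taking $\delta=\rho/3$ completes the proof. ∎

### B.7 Proof of Corollary 2

For every $K$, the choice of $\rho$ and (2) give $0<\mathcal R(G_K,\rho)\le D(G_K)$. By Lemma 1, there is a $K_2$ such that
$$
\mathcal R(G_{K_2},\rho)<\min_{K\le K_1}\mathcal R(G_K,\rho).
$$
The penalty divided by $N$ tends to zero. With probability tending to one, the penalized sample loss at $K_2$ is therefore smaller than at every $K\le K_1$. ∎
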